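# When are weak correlations effectively Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a pairwise maximum entropy model can be expanded in powers of the correlation coefficients $C_{ij}$, and the ring diagrams sum to the Gaussian correction $\frac12\ln\det(1+C)$. We give a test, computed from the data alone, under which this is the whole correction. Suppose that the magnetizations are bounded away from $\pm1$, and that the inverse covariance matrix, after subtraction of a diagonal matrix, has spectral width at most $1-\delta$. Then as $\max|C_{ij}|\to0$ the pairwise model exists, the ring formula gives its entropy per spin, and its relative entropy per spin to the model with mean–field couplings vanishes. These statements are uniform in the number of spins and require no randomness. The constant 1 is optimal: at zero magnetization, the formula can fail by an extensive amount under any bound on the width larger than 1. At a common magnetization $m\ne0$ we place the threshold between $1$ and $\tanh^{-1}(m)/m$.

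## I. Introduction

Neurons in a local network often have correlations that are individually small but shared by almost all pairs. The least structured distribution consistent with such measurements is an Ising model, and these models describe retinal populations well [1, 2]. To interpret this success, we need to know when many small correlations produce something that a simple approximation would miss.

Azhar and Bialek [3] approached this question by expanding the entropy to fourth order in the correlation coefficients. They found that low orders fail for modest groups of real neurons, and observed that the point of failure depends on both the size of the network and the pattern of correlations. Sessak and Monasson [4] summed the ring diagrams of this expansion to all orders. The result is a log determinant, whose derivatives are the mean–field couplings [5], and it serves as the reference point for more elaborate algorithms [6]. These calculations are formal. They do not bound the neglected terms uniformly in the size of the network, or show that binary variables with the given correlations exist. A rigorous log determinant upper bound is known [7], but it has an extensive error even for independent spins.

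Precise results are available for the forward problem, in which the couplings are given. The free energy is known when the couplings have uniformly random eigenvectors [8–10], and it has been studied under a spectral condition [11]. Couplings of spectral width below one are known to imply strong mixing properties [12, 13]. An experiment, however, supplies one particular correlation matrix, whose eigenvectors need not be random.

Here we treat arbitrary correlation matrices with small entries, at magnetizations bounded away from $\pm1$. We prove that the ring formula is asymptotically exact whenever the mean–field couplings have spectral width bounded below one, and that no larger constant will do. The main ingredient is a general property of high temperature Ising models: the inverse covariance differs from minus the coupling matrix by an operator that is bounded on $\ell^p$ for some $p>2$. This is a rigorous substitute for the assumption, made in adaptive TAP theory [14], that the difference is diagonal.

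## II. Calculation of the entropy

Consider $N$ spins $\sigma_i=\pm1$ with prescribed means $m_i$ and a prescribed positive definite covariance matrix
$$
\chi=L^{1/2}(1+C)L^{1/2},\qquad L=\mathrm{diag}(1-m_i^2),\qquad C_{ii}=0 .
$$
Let $S(m,\chi)$ be the largest entropy, in nats, of a distribution with these moments. Let $S_0$ be the entropy of independent spins with the same means. The ring formula is
$$
S_{\rm ring}=S_0+\tfrac12\ln\det(1+C). \tag{1}
$$
Its expansion, $S_0-\frac14\mathrm{tr}\,C^2+\frac16\mathrm{tr}\,C^3-\frac18\mathrm{tr}\,C^4+\cdots$, agrees with the result of Ref [3] except for terms that involve only two spins.

We write $P_{\rm MF}$ for the Ising model with couplings $-(\chi^{-1})_{ij}$ and the unique fields that reproduce $m$. Since diagonal couplings have no effect, we define the *width* $w(\chi)$ as the smallest $w$ for which
$$
0\preceq \Delta-\chi^{-1}\preceq w\quad\text{for some diagonal matrix }\Delta . \tag{2}
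$$
If all $m_i=m$, then $w\le(\lambda_{\min}^{-1}-\lambda_{\max}^{-1})/(1-m^2)$, where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $1+C$.

**Theorem 1.** *For every $\delta,\eta\in(0,1)$ there is an $\epsilon>0$ such that the following holds for all $N$. Suppose that*
$$
\max_i|m_i|\le1-\delta,\qquad w(\chi)\le1-\delta,\qquad \max_{i,j}|C_{ij}|\le\epsilon . \tag{3}
$$
*Then there is an Ising model $P$, with finite fields and couplings, whose moments are exactly $(m,\chi)$. Moreover,*
$$
|S(m,\chi)-S_{\rm ring}|\le\eta N,\qquad D_{\rm KL}(P\|P_{\rm MF})\le\eta N,\qquad \sum_{i,j}\big[\mathrm{Cov}(P_{\rm MF})-\chi\big]_{ij}^2\le\eta N .
$$

**Theorem 2.** *Let $w_*(m)=\tanh^{-1}(m)/m$, with $w_*(0)=1$. Fix $m\in(-1,1)$ and $w_0>w_*(m)$. There are a constant $c>0$ and a sequence of spin distributions, with $N\to\infty$ and all magnetizations equal to $m$, such that $\max|C_{ij}|\to0$, the spectrum of $1+C$ lies in $[c,1/c]$, $w(\chi)\le w_0$, and*
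$$
|S(m,\chi)-S_{\rm ring}|\ge cN .
$$

We prove Theorem 1 in this section, leaving two lemmas to the Appendices. Throughout, $K$ denotes a constant that depends only on $\delta$ and may change from line to line. For vectors, $|a|_p$ is the $\ell^p$ norm. For matrices, $\|A\|$ is the operator norm and $\|A\|_p$ is the $\ell^p$ norm of the singular values. We put $x=\sigma-m$.

We will use one elementary fact about entropy. If two random configurations differ on average in at most $\xi N\le N/2$ places, their entropies differ by at most $Nh_2(\xi)$, where $h_2$ is the binary entropy. Indeed, this bounds the entropy of the set of places where they differ.

### A. The general high temperature model

For a symmetric matrix $J$ define
$$
\Psi(J)=\min_h\ \ln\sum_\sigma\exp\big(h\cdot x+\tfrac12x^{\sf T}Jx\big).
$$
The minimizing field gives an Ising model $P_J$ with means $m$. Call its covariance $\Gamma(J)$. The function $\Psi$ is smooth and convex, with gradient $\frac12\Gamma(J)$. Its second derivative in a direction $A$ is the variance of $\frac12x^{\sf T}Ax$ after linear regression on $x$, and so is at most $\frac14\mathrm{Var}(x^{\sf T}Ax)$.

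We call $\Xi(J)=\Gamma(J)^{-1}+J$ the self–energy.

**Lemma 1.** *Let $\max|m_i|\le1-\delta$ and $0\preceq J\preceq1-\delta$. Then $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ are at most $K$, and $\mathrm{Var}(x^{\sf T}Ax)\le K\|A\|_2^2$ for all symmetric $A$. There is also a $p>2$, depending only on $\delta$, such that*
$$
|\Xi a|_p\le K|a|_p\quad\text{for all }a\in\mathbb R^N . \tag{4}
$$

The proof is in Appendix A. Neither $J$ nor $\Gamma^{-1}$ need satisfy Eq (4) separately.

The consequence we need is that the self–energy is nearly orthogonal to every bounded matrix with small entries. Suppose $B$ is symmetric with columns $B_i$, $\|B\|\le K$, and $|B_{ij}|\le\epsilon$. Then
$$
|\mathrm{tr}\,\Xi B|\le\sum_i|\Xi B_i|_p\le K\sum_i|B_i|_p\le K\epsilon^{\alpha}N,\qquad \alpha=1-2/p>0 . \tag{5}
$$
This does not require the correlations of $P_J$ itself to be small.

### B. The mean–field model

Assume Eq (3), and choose $\Delta$ as in Eq (2). Since $\Delta_i\ge(\chi^{-1})_{ii}\ge1/L_i\ge1$, we can invert the inequalities to get
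$$
\Delta^{-1}\preceq\chi\preceq(\Delta-1+\delta)^{-1}. \tag{6}
$$
Comparing diagonal entries gives $\Delta_i\le1+1/L_i$, and hence
$$
L(1+L)^{-1}\preceq\chi\preceq1/\delta . \tag{7}
$$

As in Ref [3], we scale the correlations by a factor $F\in[0,1]$:
$$
\chi_F=L+FB,\qquad B=\chi-L .
$$
The matrix $B$ has zero diagonal and satisfies the assumptions of Eq (5). Both $L$ and $\chi$ obey Eq (6), so every $\chi_F$ obeys Eqs (6) and (7). Thus the couplings
$$
J_F=\Delta+\delta/3-\chi_F^{-1}
$$
have spectrum in $[\delta/3,1-2\delta/3]$. The ball of operator norm radius $\delta/3$ around $J_F$ therefore lies in the convex set
$$
\mathcal W=\{J:\ 0\preceq J\preceq1-\delta/3\},
$$
on which Lemma 1 applies with $\delta/3$ in place of $\delta$.

Define $U_F(J)=\Psi(J)-\frac12\mathrm{tr}\,J\chi_F$. Any distribution $P$ with moments $(m,\chi_F)$ satisfies
$$
U_F(J)=S[P]+D_{\rm KL}(P\|P_J). \tag{8}
$$
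We compare the mean–field couplings with the best couplings in $\mathcal W$, by setting
$$
u(F)=U_F(J_F),\qquad v(F)=\min_{J\in\mathcal W}U_F(J),\qquad G(F)=u(F)-v(F)\ge0 .
$$
Since $J_0$ is diagonal, Eq (8) gives $u(0)=v(0)=S_0$. Let $J^*$ be a minimizer at a given $F$, and denote the errors in the two covariance matrices by
$$
R=\Gamma(J_F)-\chi_F,\qquad R^*=\Gamma(J^*)-\chi_F .
$$

*The gap controls both errors.* Since $\|R\|\le K$, the matrix $J_F-tR$ lies in $\mathcal W$ for a small enough constant $t$. By Lemma 1,
$$
v\le U_F(J_F-tR)\le u-\tfrac t2\|R\|_2^2+Kt^2\|R\|_2^2 .
$$
Next, optimality of $J^*$ gives $\mathrm{tr}\,R^*(J-J^*)\ge0$ for all $J\in\mathcal W$. Choosing $J=J_F-\frac\delta3\,\mathrm{sgn}(R^*)$, with the sign taken spectrally, and then using convexity of $U_F$, we find
$$
\tfrac\delta3\|R^*\|_1\le\mathrm{tr}\,R^*(J_F-J^*)\le2G .
$$
With $t$ small enough, these two estimates give
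$$
\|R\|_2^2\le KG,\qquad\|R^*\|_1\le KG . \tag{9}
$$

*The errors control the growth of the gap.* The ring entropy of $\chi_F$ has derivative
$$
S_{\rm ring}'(F)=\tfrac12\mathrm{tr}\,\chi_F^{-1}B=-\tfrac12\mathrm{tr}\,J_FB .
$$
Since $dJ_F/dF=\chi_F^{-1}B\chi_F^{-1}$, we have
$$
u'-S_{\rm ring}'=\tfrac12\mathrm{tr}\big[B\chi_F^{-1}R\chi_F^{-1}\big].
$$
With $\Gamma=\Gamma(J_F)$, the resolvent identity reads
$$
\chi_F^{-1}R\chi_F^{-1}=\big(\chi_F^{-1}-\Gamma^{-1}\big)+\chi_F^{-1}R\,\Gamma^{-1}R\chi_F^{-1}.
$$
The term in parentheses is a diagonal matrix minus $\Xi(J_F)$. The last term has trace norm at most $K\|R\|_2^2$. By Eqs (5) and (9),
$$
|u'-S_{\rm ring}'|\le K\epsilon^\alpha N+KG . \tag{10}
$$

The function $v$ is a minimum of affine functions of $F$ with bounded slopes. It is therefore Lipschitz, and for almost every $F$,
$$
v'=-\tfrac12\mathrm{tr}\,J^*B=\tfrac12\mathrm{tr}\,\Gamma(J^*)^{-1}B-\tfrac12\mathrm{tr}\,\Xi(J^*)B .
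$$
Because $\|\Gamma(J^*)^{-1}-\chi_F^{-1}\|_1\le K\|R^*\|_1$, we again obtain
$$
|v'-S_{\rm ring}'|\le K\epsilon^\alpha N+KG . \tag{11}
$$

Equations (10) and (11) give $G'\le K\epsilon^\alpha N+KG$, with $G(0)=0$. By Gronwall's inequality, $G\le K\epsilon^\alpha N$ on $[0,1]$. Since $P_{J_1}=P_{\rm MF}$, Eqs (9) and (10) now imply
$$
|u(1)-S_{\rm ring}|\le K\epsilon^\alpha N,\qquad \|\mathrm{Cov}(P_{\rm MF})-\chi\|_2^2\le K\epsilon^\alpha N . \tag{12}
$$
Finally, $S[P_{\rm MF}]=u(1)-\frac12\mathrm{tr}\,J_1R$, so
$$
|S[P_{\rm MF}]-S_{\rm ring}|\le K\epsilon^{\alpha/2}N . \tag{13}
$$

### C. Matching the correlations exactly

Equations (8) and (12) bound the maximum entropy from above. For the lower bound we must remove the remaining error in the covariance, which could be of order one along a few directions.

**Lemma 2.** *For every sufficiently small $\xi>0$ there is an $\epsilon=\epsilon(\delta,\xi)>0$ with the following property. Under Eq (3), some distribution $P'$ with means $m$ satisfies*
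$$
\|\mathrm{Cov}(P')-\chi\|\le K\xi,\qquad S[P']\ge S[P_{\rm MF}]-Nh_2(K\xi).
$$

The proof is in Appendix B.

An error that is small in operator norm can be cancelled by a device of Krivine [15]. Let $Z$ be symmetric with zero diagonal and $\sinh(2\pi\|Z\|/\delta^2)\le1$. The entrywise $k$th power of $Z$ has norm at most $\|Z\|^k$. Hence there is a centered Gaussian vector $\phi$ with unit variances and correlations $\sin(2\pi Z_{ij}/\delta^2)$. Given $\phi$, draw independent spins with means $m_i+\frac\delta2\,\mathrm{sgn}\,\phi_i$. By the arcsine formula, the resulting distribution $P^Z$ has moments $(m,L+Z)$. It also has full support.

To finish, put $F=1-\sqrt\xi$ and $\chi'=L+B/F$. For small $\xi$, this matrix satisfies Eq (3) with $\delta/2$ and $2\epsilon$, and its ring entropy is within $K\sqrt\xi N$ of that of $\chi$. Apply Lemma 2 to $\chi'$ and set
$$
Z=-\frac F{1-F}\big[\mathrm{Cov}(P')-\chi'\big].
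$$
This matrix has zero diagonal and norm at most $K\sqrt\xi$. The mixture $FP'+(1-F)P^Z$ has moments exactly $(m,\chi)$. It has full support, so the maximum entropy distribution has finite fields and couplings.

By concavity, the entropy of the mixture is at least $FS[P']$. Using Eq (13) for $\chi'$,
$$
S(m,\chi)\ge S_{\rm ring}-N\big[K\sqrt\xi+h_2(K\xi)+K\epsilon^{\alpha/2}\big].
$$
We choose $\xi$ small and then $\epsilon$ small. Together with Eqs (8) and (12), this proves all the statements of Theorem 1. ∎

### D. Consequences for the thermodynamic limit

Consider a sequence of networks that satisfies Eq (3) with fixed $\delta$ and $\epsilon\to0$. Suppose that $S_0/N\to s_0$ and that the eigenvalue distribution of $C$ converges to $\rho$. Then
$$
\frac SN\to s_0+\frac12\int\ln(1+\lambda)\,\rho(d\lambda), \tag{14}
$$
whatever the eigenvectors may be.

Standard results on extreme eigenvalues [16] give two examples with a common magnetization $m$:

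- In the mean–field ensemble suggested in Ref [3], the numbers $\sqrt N\,C_{ij}$, $i<j$, are drawn independently from one distribution. If this has mean zero, variance $g^2$ and a finite fourth moment, Eq (14) holds with the semicircle law provided that $4g<(1-m^2)(1-4g^2)$.
- If the moments are estimated from $N/r$ samples of independent spins, with $r<1$, Eq (14) applies provided that $4\sqrt r<(1-m^2)(1-r)^2$. Sampling noise then lowers the entropy per spin by $\frac12[1+(r^{-1}-1)\ln(1-r)]$.

We can also allow a weak common input. This can produce eigenvalues proportional to $N$, and makes the parameter $N\langle C^2\rangle$ of Ref [3] arbitrarily large.

**Corollary.** *Let $(m,\chi)$ satisfy Eq (3), and let $\theta$ be a centered random vector with $|\theta_i|\le\epsilon$. Form $\hat\chi$ by adding $\mathbb E\theta_i\theta_j$ to each off–diagonal entry of $\chi$. If $\epsilon$ is small enough in terms of $\delta$ and $\eta$, then $S(m,\hat\chi)$ is within $\eta N$ of the ring entropy of $\hat\chi$.*

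*Proof.* We have $\|\hat\chi-\chi\|_1\le2\epsilon^2N$ and $\hat\chi\succeq\chi-\epsilon^2$. Thus the ring entropy and the upper bound $U_1(J_1)$ each change by at most $K\epsilon^2N$.

For the lower bound put $\xi=\epsilon/\delta$. Draw $\sigma$, independently of $\theta$, from the model that Theorem 1 provides for $L+B/(1-\xi)^2$. Then draw new spins independently with means $m+(1-\xi)x+\theta$, which lie in $[-1,1]$. The new spins have moments $(m,\hat\chi)$, and differ from $\sigma$ in at most $K\xi N$ places on average. ∎

## III. Results for networks of cell assemblies

We now prove Theorem 2. The examples are mixtures of patterns in which groups of cells change their firing rates together. The role of these patterns resembles that of the crystalline states in deterministic spin models [17].

Let $q$ be prime, and label $N=q^n$ spins by the points $i\in\mathbb F_q^n$. Choose a fraction $\kappa$ of the lines through the origin, and represent each by one nonzero vector $\ell$. To generate a pattern, draw a chosen line $\ell$ and an offset $k\in\mathbb F_q$ uniformly, and put
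$$
\theta_i=b\big(\mathbf 1[\ell\cdot i=k]-1/q\big).
$$
Given the pattern, the spins are independent with means $m+\theta_i$.

Each $\theta_i$ has mean zero and variance $s^2=b^2(q-1)/q^2$. Expanding the indicator in characters gives $\mathrm{Cov}(\theta)=(s^2/\kappa)\Pi$, where $\Pi$ projects onto the characters indexed by nonzero points of the chosen lines. We have adjusted $\kappa$ by $O(1/N)$ so that $\Pi$ has rank $\kappa N$ and diagonal entries $\kappa$.

For $i\ne j$, the covariance $\mathbb E\theta_i\theta_j$ equals $b^2/q$ times the difference between $1/q$ and the fraction of chosen lines orthogonal to $i-j$, up to sign. If the lines are chosen at random, Hoeffding's inequality and a union bound show that these entries are all $O(\sqrt{\ln N/N})$ with high probability. Fix such a choice.

Consider the family
$$
\chi^\lambda=(1-m^2-\kappa\lambda)+\lambda\Pi,\qquad0\le\lambda\le\lambda_1=s^2/\kappa .
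$$
The pattern model realizes $\lambda_1$, and mixing it with independent spins realizes the other values. The width is at most
$$
w_\kappa(\lambda)=\frac1{1-m^2-\kappa\lambda}-\frac1{1-m^2+(1-\kappa)\lambda}.
$$

Let $I(\lambda)=[S_0-S(m,\chi^\lambda)]/N$. This function is nonnegative and convex. Conditioning on the pattern can only lower the entropy, so
$$
I(\lambda_1)\le\mathbb E\,d(m+\theta_i\|m)\equiv\tfrac12\beta s^2, \tag{15}
$$
where $d$ is the relative entropy between single spins with the indicated means. The ring prediction $I_{\rm ring}=(S_0-S_{\rm ring})/N$ satisfies
$$
I_{\rm ring}'(\lambda)=\tfrac12\kappa(1-\kappa)\,w_\kappa(\lambda). \tag{16}
$$

*Zero magnetization.* Take $q=2$, so that $\theta_i=\pm s$. Choose $s>0$ with $1/(1-s^2)<w_0$, which ensures $w(\chi^{\lambda_1})<w_0$. As $\kappa\to0$,
$$
I_{\rm ring}(\lambda_1)\to-\tfrac12\ln(1-s^2)=\sum_{j\ge1}\frac{s^{2j}}{2j},
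\qquad\text{while}\qquad
I(\lambda_1)\le d(s\|0)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)} .
$$
For a small fixed $\kappa$, the entropy thus exceeds $S_{\rm ring}$ by an extensive amount.

*Nonzero magnetization.* Take $b=-2m$ and $q$ large. Since $d(-m\|m)=2m\tanh^{-1}m$, we have $\beta\to w_*(m)$ as $q\to\infty$. This is the extremal case of the Kearns–Saul inequality [18].

Because $w_*(m)<1/(1-m^2)$, we can fix $q$ and then $0<\lambda<\lambda'$ so that
$$
\beta<\lim_{\kappa\to0}w_\kappa(\lambda)<\lim_{\kappa\to0}w_\kappa(\lambda')<w_0 .
$$
For small $\kappa$ we have $\lambda'<\lambda_1$. Convexity and Eq (15) then give
$$
\frac{I(\lambda')-I(\lambda)}{\lambda'-\lambda}\le\frac{I(\lambda_1)}{\lambda_1-\lambda}\le\tfrac12\kappa\beta\,[1+O(\kappa)].
$$
For small fixed $\kappa$, Eq (16) shows that the same difference quotient of $I_{\rm ring}$ is larger by an amount bounded below independently of $N$. So $|I-I_{\rm ring}|\ge c$ at either $\lambda$ or $\lambda'$. This proves Theorem 2. ∎

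The same family shows that convergence of the ring series is a different question from the accuracy of its sum. Take $m=0$ and $q=2$.

- With $\lambda>1$ fixed and $\kappa$ small, the width is below one, and Theorem 1 applies. Yet $\|C\|>1$, so the series diverges.
- With $\kappa=1/2$ and $\lambda=\lambda_1$, the eigenvalues of $C$ are $\pm s^2$, so the series converges. Yet its sum gives a negative entropy when $s$ is close to one.

## IV. Discussion

For small correlation coefficients and magnetizations bounded away from $\pm1$, one can test the mean–field solution without solving the inverse problem. If its couplings have width bounded below one, the correlations remove the same entropy per spin as they would from Gaussian variables. This remains true when their total effect is extensive and the ring series diverges. A failure of low orders of perturbation theory therefore need not indicate behavior beyond the Gaussian description.

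At zero magnetization, width one is exactly where this guarantee ends. Just above it, weak correlations can be carried by a repertoire of distinct collective patterns, at a smaller cost in entropy than the ring diagrams predict. This is a threshold for the guarantee over all matrices, and we make no claim that every matrix above it violates the formula.

Three limitations remain. For $m\ne0$ we have only bracketed the threshold; at the spike probability of about $0.024$ per bin reported for the retina [2], it lies between $1$ and $1.95$. We have shown that the mean–field model is accurate in relative entropy and in its correlations, but not that each of its couplings is accurate. Finally, the required smallness of the $C_{ij}$, although independent of $N$, is far too strict in our proof to give numerical error bars for existing recordings.

## Appendix A: Details of the self–energy bound

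We prove Lemma 1. The representation below is a form of stochastic localization [13]. The expansion of an averaged inverse is familiar from homogenization [19], and the final interpolation follows the idea of Meyers [20].

### 1. A Gaussian representation

Write the model as $P(\sigma)\propto\exp(h\cdot\sigma+\frac12\sigma^{\sf T}J\sigma)$. Suppose we observe the process $Y_t=tJ^{1/2}\sigma+W'_t$, where $W'$ is an independent Brownian motion. Given the observations $\mathcal F_t$ up to time $t$, the spins have couplings $(1-t)J$ and fields $h+J^{1/2}Y_t$. At $t=1$ they are independent, with means $\tanh y_i$, where $y=h+J^{1/2}Y_1$.

The innovation
$$
W_t=Y_t-J^{1/2}\int_0^t\mathbb E[\sigma|\mathcal F_s]\,ds
$$
is a Brownian motion. The drift is a Lipschitz function of $Y_s$, so $W$ generates the same filtration as $Y$. Therefore
$$
y=h+J^{1/2}W_1+J\,\mathcal T\tanh y,\qquad\mathcal Tf=\int_0^1\mathbb E[f|\mathcal F_t]\,dt . \tag{A1}
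$$
The right side is a contraction, with constant $1-\delta$, in $L^r(\ell^2)$ for $2\le r\le\infty$. Thus Eq (A1) defines $y$ on a single Wiener space for all $h$, with $|y(h)-y(h')|_2\le|h-h'|_2/\delta$.

For a random vector $f$, let $\nabla f$ be its Malliavin derivative, viewed as a random operator from $L^2([0,1];\mathbb R^N)$ to $\mathbb R^N$. Besides the chain rule we use two standard facts [21]:

- The Poincaré inequality, $\mathrm{Var}f_i\le\mathbb E|\nabla f_i|^2$.
- The derivative of $\mathbb E[f|\mathcal F_t]$ is $\mathbb E[\nabla f|\mathcal F_t]$ restricted to times before $t$.

Iterating Eq (A1) from zero, the second fact shows that each iterate has a derivative of norm at most $1/\delta$. Hence
$$
\|\nabla y\|\le1/\delta\quad\text{almost surely}. \tag{A2}
$$

Call a pair $(\sigma,\gamma)$ *regular* if $\gamma$ and a vector $z$ are $K$–Lipschitz functions of a Gaussian input, and given this input the spins are independent with means $z_i$. For a regular pair,
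$$
\mathrm{Var}\,f(\sigma,\gamma)\le K\,\mathbb E\big[|\partial f|_2^2+|\nabla_\gamma f|_2^2\big], \tag{A3}
$$
where $\partial_kf=\frac12(f|_{\sigma_k=1}-f|_{\sigma_k=-1})$. To see this, bound the conditional variance by the Efron–Stein inequality. Bound the variance of the conditional mean by the Gaussian Poincaré inequality, noting that its gradient in $z$ is the conditional mean of $\partial f$.

By Eq (A2), our Ising model is regular. Applying Eq (A3) to linear functions gives $\|\Gamma\|\le K$. Applying it to $x^{\sf T}Ax$, for which $\partial_kf=2(Ax)_k+O(|A_{kk}|)$, gives the variance bound of Lemma 1.

### 2. An expansion of the self–energy

Let $D=\mathrm{diag}(1-\tanh^2y_i)$ and $\bar D=\mathbb ED$. We know that $\mathrm{Var}\,y_i\le\delta^{-2}$ and $|\mathbb E\tanh y_i|\le1-\delta$. Chebyshev's inequality then gives $|\mathbb Ey_i|\le K$, and hence $\bar D\succeq1/K$.

Perturb $h$ in a direction $\dot h$. The Lipschitz bound in $h$ justifies differentiating Eq (A1), which gives
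$$
\dot y=\dot h+J\mathcal T(D\dot y),\qquad a\equiv\Gamma\dot h=\mathbb E[D\dot y].
$$
The model has full support, so $\Gamma$ is invertible and $a$ is arbitrary. Averaging the first equation gives $\mathbb E\dot y=\dot h+Ja=\Xi a$.

Write $\dot y=\Xi a+f$. Substituting in the two equations above,
$$
\Xi a=\bar D^{-1}\big(a-\mathbb E[Df]\big),\qquad f=J\mathcal T\big[(D\bar D^{-1}-1)a+\mathcal Df\big],
$$
where
$$
\mathcal Df=D\big(f-\bar D^{-1}\mathbb E[Df]\big).
$$
On the $i$th coordinate, $\mathcal D$ acts in $L^2$ as $D_i^{1/2}(1-\pi_i)D_i^{1/2}$, where $\pi_i$ is the orthogonal projection onto the function $D_i^{1/2}$. Its norm is thus at most one, and we can sum the Neumann series:
$$
\Xi=\bar D^{-1}-\sum_{k\ge0}\Xi_k,\qquad\Xi_ka=\bar D^{-1}\mathbb E[Df_k],
$$
$$
f_0=J\mathcal T(D\bar D^{-1}-1)a,\qquad f_{k+1}=J\mathcal T\mathcal Df_k .
$$
Each $f_k$ has mean zero, and
$$
|\Xi_ka|_2\le K(1-\delta)^k|a|_2 . \tag{A4}
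$$
In particular $\|\Gamma^{-1}\|\le K$.

### 3. The fourth moment

Define the seminorm $[f]=(\mathbb E\|\nabla f\|_4^4)^{1/4}$. For a centered $f$, the Poincaré inequality applied to $f_i$ and $f_i^2$ gives $\mathbb Ef_i^4\le18\,\mathbb E|\nabla f_i|^4$. The numbers $|\nabla f_i|^2$ are the diagonal entries of $\nabla f\,\nabla f^{\sf T}$, so
$$
\mathbb E|f|_4^4\le18\,[f]^4 . \tag{A5}
$$

Although $J$ can have a large norm on $\ell^4$, it obeys $[Jf]\le[f]$. Jensen's inequality and the rule for differentiating conditional expectations give $[\mathcal Tf]\le[f]$.

For any random vector $g$, the product rule reads
$$
\nabla(Dg)=D\,\nabla g-2\,\mathrm{diag}(g_iD_i\tanh y_i)\,\nabla y .
$$
By Eq (A2), this implies
$$
[Dg]\le[g]+K(\mathbb E|g|_4^4)^{1/4}.
$$
It follows that $[f_0]\le K|a|_4$. With Eq (A5), it also follows that $[\mathcal Df]\le K[f]$ for centered $f$. By induction $[f_k]\le K^{k+1}|a|_4$, and a last use of Eq (A5) gives
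$$
|\Xi_ka|_4\le K^{k+1}|a|_4 . \tag{A6}
$$

Now interpolate between Eqs (A4) and (A6) by the Riesz–Thorin theorem. For $1/p=(1-\tau)/2+\tau/4$, the norm of $\Xi_k$ on $\ell^p$ is at most
$$
K\big[(1-\delta)^{1-\tau}K^\tau\big]^k .
$$
For small $\tau>0$ these bounds are summable, which proves Eq (4). ∎

## Appendix B: Correcting the covariance

We prove Lemma 2. The idea is to replace a few spins outright and then make small changes to the others.

### 1. The replacement spins

We first construct a smoothed dichotomized Gaussian [22] with nearly the right covariance. Put $a_i=L_i/\sqrt{1+L_i}$, and let $Q$ have unit diagonal and off–diagonal entries $\chi_{ij}/(a_ia_j)$. Then
$$
\mathrm{diag}(a)\,Q\,\mathrm{diag}(a)=\chi-L(1+L)^{-1},
$$
so Eq (7) gives $0\preceq Q\preceq K$. Let $\phi$ be a centered Gaussian vector with covariance $Q$.

We want functions $f_i(\phi_i)=2\Phi(c_i\phi_i+d_i)-1$, with $\Phi$ the normal distribution function, such that $\mathbb Ef_i=m_i$ and $\mathbb Ef_i'=a_i$. Once $d_i$ is chosen to fix the mean,
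$$
\mathbb Ef_i'=\frac{c_i}{\sqrt{1+c_i^2}}\,\bar a(m_i),\qquad \bar a(m)=2\Phi'\!\Big(\Phi^{-1}\Big(\frac{1+m}2\Big)\Big).
$$
As functions of $m$, with $L=1-m^2$, direct differentiation gives
$$
\bar a\,\bar a''=-1,\qquad a\,a''=-\frac{6L}{(1+L)^3}\ge-\frac89 .
$$
Put $\tilde a=\sqrt{9/8}\,a$. Both $\tilde a$ and $\bar a$ vanish at $m=\pm1$. At a positive maximum of $\tilde a-\bar a$ we would have $\tilde a''\le-1/\bar a<-1/\tilde a$, which is impossible. So $a\le\sqrt{8/9}\,\bar a$, and we can choose $0\le c_i\le\sqrt8$.

Draw spins $\sigma^1$ independently with means $f_i(\phi_i)$. They are regular and have means $m$. By the Hermite expansion their covariance is $\chi+Y$, where $Y_{ii}=0$ and $|Y_{ij}|\le Q_{ij}^2$. Thus
$$
\sum_jY_{ij}^2\le K\epsilon^2\quad\text{for every }i. \tag{B1}
$$

### 2. Reduction to one test matrix

The distributions with means $m$ and entropy at least $S[P_{\rm MF}]-Nh_2(K\xi)$ form a compact convex set, on which the covariance is affine. By the minimax theorem and the duality between trace and operator norms, it suffices to prove the following. For each symmetric $A$ with $\|A\|_1\le N$, some $P'$ in this set satisfies
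$$
\mathrm{tr}\,A[\mathrm{Cov}(P')-\chi]\le K\xi N . \tag{B2}
$$

Let $n(\Lambda)$ count the eigenvalues of $A$ with modulus above $\Lambda$. Since $\int_0^\infty n(\Lambda)\,d\Lambda\le N$, there is a $\Lambda\in[1,\exp(\xi^{-8})]$ such that $n=n(\Lambda)$ obeys
$$
\Lambda n\le\xi^8N .
$$
Split $A=A_>+A_\le$ at this level, and let $\Pi_>$ project onto the range of $A_>$. Define the set of heavy spins
$$
H=\{i:(\Pi_>)_{ii}>\xi^6\},\qquad|H|\le n/\xi^6\le\xi^2N .
$$
Let $\Pi_H$ and $\Pi_{H^c}$ be the coordinate projections. We need three more projections:

- $\Pi_1$ is the spectral projection of $\Pi_HY\Pi_H$ onto eigenvalues of modulus above $\xi$. By Eq (B1), its diagonal entries are at most $K\epsilon^2/\xi^2$, which is below $\xi^4$ for small $\epsilon$.
- $\Pi_0=\Pi_H-\Pi_1$. It satisfies $\|\Pi_0Y\Pi_0\|\le\xi$.
- $\Pi_2$ is the spectral projection of $\Pi_{H^c}\Pi_>\Pi_{H^c}$ onto eigenvalues above $\xi^2$. It has rank at most $n$ and diagonal entries at most $\xi^4$. Also $\|\Pi_>(\Pi_{H^c}-\Pi_2)\|\le\xi$.

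### 3. A linear correction

Draw $\sigma^0$ from $P_{\rm MF}$, independently of $\sigma^1$. Let $\sigma$ equal $\sigma^1$ on $H$ and $\sigma^0$ elsewhere, and put $x=\sigma-m$. Define
$$
T=\chi\Pi_0(\Pi_0\chi\Pi_0)^{-1}\Pi_0,\qquad\tilde x=Tx+\gamma .
$$
The inverse is taken on the range of $\Pi_0$, and $\gamma$ is an independent centered Gaussian vector with covariance $\chi-T\chi T^{\sf T}\succeq0$. The pair $(\sigma,\gamma)$ is regular, and
$$
\|T\|\le K,\qquad\Pi_0\tilde x=\Pi_0x,\qquad\|\mathrm{Cov}(\tilde x)-\chi\|\le K\xi .
$$

We would like to shift $x$ by
$$
t=(\Pi_1+\Pi_2)(\tilde x-x),
$$
because then
$$
x+t-\tilde x=(\Pi_{H^c}-\Pi_2)(x-\tilde x), \tag{B3}
$$
and $\Pi_>$ nearly annihilates the right side. Note that $t=M(x,\gamma)$ for a matrix $M$ with $\|M\|\le K$ and squared row norms at most $K\xi^4$. In particular $\mathbb Et_i^2\le K\xi^4$.

### 4. Returning to binary variables

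To stay inside the cube we truncate the shift. With $b=\xi\delta/2$, put
$$
z_i=m_i+(1-\xi)x_i+b\sin(t_i/b)-\mathbb E[b\sin(t_i/b)].
$$
Then $|z_i|\le1$, $\mathbb Ez_i=m_i$, and $|z_i-\sigma_i|\le3\xi$. Draw spins $\sigma'$ independently with means $z_i$, and let $P'$ be their distribution.

These spins differ from $\sigma^0$ in at most $K\xi N$ places on average, which gives the required entropy bound. Their covariance differs from that of $z$ by a diagonal matrix of norm at most $K\xi$.

The truncation error $\rho(t)=t-b\sin(t/b)$ obeys $|\rho'(t)|\le|t|/b$ and $|\rho''|\le1/b$. For a unit vector $u$, apply Eq (A3) to $\sum_iu_i\rho(t_i)$. Its $k$th derivative, discrete or continuous, is
$$
\sum_iu_i\rho'(t_i)M_{ik}+O\Big(b^{-1}\sum_i|u_i|M_{ik}^2\Big).
$$
Summed over $k$, the mean squares of the first terms are at most $\|M\|^2b^{-2}\max_i\mathbb Et_i^2\le K\xi^2$. For the second terms, the Cauchy–Schwarz inequality gives
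$$
b^{-2}\sum_k\Big(\sum_i|u_i|M_{ik}^2\Big)^2\le b^{-2}\|M\|^2\sum_{i,k}u_i^2M_{ik}^2\le K\xi^2 .
$$
So the vector of truncation errors has covariance at most $K\xi^2$.

Together with Eq (B3), this shows that $\Pi_>(z-m-\tilde x)$ has covariance at most $K\xi^2$. Hence $\|\Pi_>[\mathrm{Cov}(P')-\chi]\Pi_>\|\le K\xi$, and
$$
\big|\mathrm{tr}\,A_>[\mathrm{Cov}(P')-\chi]\big|\le K\xi N . \tag{B4}
$$

For the rest of $A$, write $z-m=(1-\xi)x^0+e$, with $x^0=\sigma^0-m$. Then
$$
\mathbb E|e|_2^2\le K\big[|H|+\mathrm{rank}(\Pi_1+\Pi_2)\big]\le Kn/\xi^6 .
$$
It follows that $\mathbb E\,e^{\sf T}|A_\le|e\le K\Lambda n/\xi^6\le K\xi^2N$, while $\mathbb E\,x^{0\sf T}|A_\le|x^0\le KN$. By the Cauchy–Schwarz inequality,
$$
\big|\mathrm{tr}\,A_\le[\mathrm{Cov}(P')-\mathrm{Cov}(P_{\rm MF})]\big|\le K\xi N . \tag{B5}
$$

Finally, $\|A_\le\|_2^2\le\Lambda N$, so Eq (12) gives
$$
\big|\mathrm{tr}\,A_\le[\mathrm{Cov}(P_{\rm MF})-\chi]\big|\le K(\Lambda\epsilon^\alpha)^{1/2}N\le\xi N \tag{B6}
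$$
once $\epsilon$ is small in terms of $\delta$ and $\xi$. Equations (B4)–(B6) imply Eq (B2). ∎
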